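# A short proof of the optimality of quadratic convex reformulation for 0-1 polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method `PQCR` of Elloumi, Lambert and Lazare rewrites a binary polynomial program as a quadratic program, and then convexifies the objective by adding functions that vanish on the feasible set. Their main theorem states that the best bound obtainable in this way is the value of a semi-definite program $(SDP)$, and that the optimal dual variables of $(SDP)$ give a best convexification. We give a short, self-contained proof. We first observe that the added functions span all the quadratic functions that vanish on the feasible set. The theorem then follows from a cycle of three implications, the longest of which is a least-squares fit. The proof uses no duality theorem, no constraint qualification and no multipliers for the linearization inequalities. It also shows that optimal dual variables exist for every quadratization.

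**Key words:** Binary polynomial programming, Quadratic convex reformulation, Semi-definite programming, Sums of squares

## 1 Introduction

We consider the minimization of a polynomial over the vertices of the unit cube:

$$
(P)\qquad \min\Big\{f(x)=\sum_{p=1}^m c_p\prod_{i\in\mathcal M_p}x_i\ :\ x\in\{0,1\}^n\Big\},
$$

where each $\mathcal M_p$ is a nonempty subset of $I=\{1,\dots,n\}$.

When $f$ is quadratic, the reformulation methods of Billionnet and Elloumi [1] and of Billionnet, Elloumi and Plateau [2] replace it by a convex function with the same values at the feasible points. A semi-definite program selects the function with the best continuous relaxation bound. Elloumi, Lambert and Lazare [4] extended this approach to any degree. Their method `PQCR` has three phases: quadratization, convexification and branch-and-bound. Variants of this scheme are reviewed in [3]. The method rests on [4, Theorem 1], which solves the problem $(CP)$ of finding the best convexification through a semi-definite program $(SDP)$.

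The proof in [4] goes from $(CP)$ to $(SDP)$ through six intermediate programs. It applies Lagrangian duality, a result of Lemaréchal and Oustry, and semi-definite duality, and it checks two Slater conditions. A separate lemma then removes the linearization inequalities case by case. Dualizing the inner minimization remains the usual way to prove theorems of this kind; see [11, Theorem 1] for a recent example.

In this paper, we prove the theorem directly. Our starting point is that the null functions of [4] are complete: two quadratic functions that agree on the feasible set differ by a combination of them. Every identity we need can therefore be checked on values at finitely many points.

The other ideas are known, and we prove what we use. Reading a semi-definite solution as a linear form on polynomials is the moment viewpoint of Lasserre [8]. The fact that an affine function with values in $\{0,1\}$ equals its square is used in lift-and-project methods [10] and in the theory of theta bodies [5]. We use the quadratic case of Lasserre's Jensen inequality [9, Theorem 2.6]. The passage from a dual solution to a convexification is standard; see [7, Section 2.2]. Finally, our least-squares step is the classical nearest-point proof of separation. It merges, on a finite set, the closedness and separation arguments for sums of squares found in [13, Proposition 2.6] and [5, Lemma 2.7].

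The paper is organized as follows. Section 2 recalls the quadratization. Section 3 describes the null functions and proves the theorem. Section 4 compares the proof with the original one, and Section 5 concludes.

## 2 Phase 1: The quadratized problem $(QP)$

We follow the notation of [4]. The additional variables are indexed by $J=\{n+1,\dots,N\}$, in their order of creation. For $i\in I$, let $\mathcal E_i=\{i\}$. For $i\in J$, the variable $x_i$ stands for a product $x_{i_1}x_{i_2}$ with $i_1,i_2<i$, and $\mathcal E_i=\mathcal E_{i_1}\cup\mathcal E_{i_2}$. The sets $\mathcal E_i$ need not be distinct.

**Definition 1.** The *slacks* are the affine functions $x_i$ and $1-x_i$ for $i\in I\cup J$, together with

$$
x_j-x_i,\qquad x_k-x_i,\qquad 1-x_j-x_k+x_i
$$

for $(i,j,k)\in J\times(I\cup J)^2$ with $\mathcal E_i=\mathcal E_j\cup\mathcal E_k$. We denote by $\overline{\mathcal F}$ the polytope on which all slacks are non-negative, and we set $\mathcal F=\overline{\mathcal F}\cap\{0,1\}^N$.

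Thus $\overline{\mathcal F}$ is defined by the bounds and Fortet's inequalities. At a binary point, the inequalities of a triple $(i,j,k)$ say exactly that $x_i=x_jx_k$. This has two consequences.

* **(F1)** *The points of $\mathcal F$ are obtained by choosing $(x_1,\dots,x_n)\in\{0,1\}^n$ freely and setting $x_i=\prod_{s\in\mathcal E_i}x_s$.* Indeed, the formula is necessary by induction on $i$, and it implies $x_i=x_jx_k$ whenever $\mathcal E_i=\mathcal E_j\cup\mathcal E_k$. In particular, $0\in\mathcal F$.
* **(F2)** *Every slack takes only the values $0$ and $1$ on $\mathcal F$.* Indeed, on $\mathcal F$ the three displayed slacks equal $x_j(1-x_k)$, $x_k(1-x_j)$ and $(1-x_j)(1-x_k)$.

In a valid quadratization, each monomial of $f$ becomes a product of at most two variables. Problem $(P)$ is then equivalent to

$$
(QP)\qquad \min\{g(x)=x^TQx+c^Tx\ :\ x\in\mathcal F\},
$$

where $c\in\mathbb R^N$ and $Q$ belongs to the set $S_N$ of real symmetric matrices of order $N$. In what follows, $Q$ and $c$ are arbitrary.

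## 3 Phase 2: The best convexification of $(QP)$

Let $V$ be the space of real polynomials of degree at most $2$ in $x_1,\dots,x_N$.

### 3.1 All the valid quadratic equalities

The null functions of [4] are the following, where indices may be repeated:

$$
\begin{array}{lll}
x_i^2-x_i & i\in I\cup J, & (1)\\[2pt]
x_i-x_ix_j & (i,j)\in J\times(I\cup J):\ \mathcal E_j\subset\mathcal E_i, & (2)\\[2pt]
x_i-x_jx_k & (i,j,k)\in J\times(I\cup J)^2:\ \mathcal E_i=\mathcal E_j\cup\mathcal E_k, & (3)\\[2pt]
x_ix_j-x_kx_l\quad & (i,j,k,l)\in(I\cup J)^4:\ \mathcal E_i\cup\mathcal E_j=\mathcal E_k\cup\mathcal E_l.\quad & (4)
\end{array}
$$

Let $W\subset V$ be their linear span.

**Lemma 1.** *A polynomial $q\in V$ vanishes on $\mathcal F$ if and only if $q\in W$.*

*Proof.* Give the monomials $1$, $x_i$ and $x_ix_j$ the *supports* $\emptyset$, $\mathcal E_i$ and $\mathcal E_i\cup\mathcal E_j$. By (F1), a monomial with support $E$ equals $\prod_{s\in E}x_s$ on $\mathcal F$. Each of (1)–(4) is a difference of two monomials with the same support, so it vanishes on $\mathcal F$.

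Conversely, any two monomials with the same support are congruent modulo $W$: use (1) to replace $x_i$ by $x_ix_i$, and then use (4). Hence $q$ is congruent to a combination $\sum_E a_E\,m_E$ with a single monomial $m_E$ for each support $E$. Suppose that $q\notin W$, and take $E$ minimal for inclusion with $a_E\neq0$. At the point of $\mathcal F$ whose first $n$ coordinates are the indicator vector of $E$, the value of $q$ is $a_E\ne0$. $\square$

The "if" part is the one proved in [4, Lemma 1]. It is the "only if" part that shortens the proof of the theorem.

### 3.2 The family of convex reformulations

Let $\theta=(\alpha,\beta,\delta,\lambda)$ collect one real coefficient for each function in (1), (2), (3) and (4) respectively. Adding the corresponding combination to $g$ gives

$$
g_\theta(x)=x^TQ_\theta x+c_\theta^Tx,\qquad Q_\theta\in S_N .
$$

As $\theta$ varies, $g_\theta$ runs through $g+W$. The best convexification is a solution of

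$$
(CP)\qquad \max_{\theta:\ Q_\theta\succeq0}\ \ \min_{x\in\overline{\mathcal F}}\ g_\theta(x).
$$

### 3.3 Solving $(CP)$

The semi-definite relaxation of [4], in the variables $\bar x\in\mathbb R^N$ and $X\in S_N$, is

$$
(SDP)\quad\left\{
\begin{array}{lll}
\min\ \langle Q,X\rangle+c^T\bar x\\[2pt]
\text{s.t.}\\
\quad X_{ii}-\bar x_i=0 & \text{indices as in (1)},\quad & (5)\\
\quad \bar x_i-X_{ij}=0 & \text{indices as in (2)}, & (6)\\
\quad \bar x_i-X_{jk}=0 & \text{indices as in (3)}, & (7)\\
\quad X_{ij}-X_{kl}=0 & \text{indices as in (4)}, & (8)\\[2pt]
\quad \begin{pmatrix}1&\bar x^T\\ \bar x&X\end{pmatrix}\succeq0. & & (9)
\end{array}\right.
$$

Its dual has variables $\theta$ for Constraints (5)–(8) and a variable $t$ for the upper left entry in (9):

$$
(D)\qquad \max\left\{t\ :\ \begin{pmatrix}-t&\frac12c_\theta^T\\[2pt] \frac12c_\theta&Q_\theta\end{pmatrix}\succeq0\right\}.
$$

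We write $v(\cdot)$ for the optimal value of a problem. The next statement is [4, Theorem 1], completed by the existence of a dual optimum.

**Theorem 1.** *We have $v(CP)=v(SDP)=v(D)$. Problem $(D)$ has an optimal solution, and for every optimal solution $(\theta^*,t^*)$ of $(D)$, the vector $\theta^*=(\alpha^*,\beta^*,\delta^*,\lambda^*)$ is optimal for $(CP)$.*

*Proof.* We first read $(D)$ and $(SDP)$ in terms of polynomials.

Each element of $V$ can be written as $\binom1x^TS\binom1x$ for a unique $S\in S_{N+1}$. Let $\Sigma$ be the convex cone of those with $S\succeq0$. By diagonalization, these are the sums of $N+1$ squares of affine functions. The constraint of $(D)$ says that $g_\theta-t\in\Sigma$.

A pair $(\bar x,X)$ is the same thing as a linear form $L$ on $V$ with $L(1)=1$, through $L(x_i)=\bar x_i$ and $L(x_ix_j)=X_{ij}$. Note that $L(\ell)=\ell(\bar x)$ for every affine function $\ell$. The objective of $(SDP)$ is $L(g)$. Constraints (5)–(8) say that $L=0$ on $W$, and (9) says that $L\geq0$ on $\Sigma$. We call such a form *feasible*.

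We show that, for every real $t$, the following statements are equivalent:

* **(a)** there is a $\theta$ such that $g_\theta-t\in\Sigma$;
* **(b)** there is a $\theta$ such that $Q_\theta\succeq0$ and $g_\theta\geq t$ on $\overline{\mathcal F}$;
* **(c)** $L(g)\geq t$ for every feasible $L$.

**(a) ⇒ (b), with the same $\theta$.** A sum of squares of affine functions is convex and non-negative.

**(b) ⇒ (c).** Let $L$ be feasible, with associated pair $(\bar x,X)$. For each slack $\ell$, we have $\ell^2-\ell\in W$ by (F2) and Lemma 1. Hence

$$
\ell(\bar x)=L(\ell)=L(\ell^2)\geq0, \tag{10}
$$

so $\bar x\in\overline{\mathcal F}$. Now $g_\theta$ is the sum of its affine tangent at $\bar x$ and of $(x-\bar x)^TQ_\theta(x-\bar x)$, which lies in $\Sigma$. Applying $L$ gives

$$
L(g)=L(g_\theta)\geq g_\theta(\bar x)\geq t .
$$

**(c) ⇒ (a).** Set $h=g-t$, and choose $\sigma\in\Sigma$ that minimizes

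$$
\Phi(\sigma)=\sum_{z\in\mathcal F}\big(\sigma(z)-h(z)\big)^2 .
$$

A minimizer exists. Indeed, write $\sigma=\ell_0^2+\dots+\ell_N^2$ with each $\ell_r$ affine. The vector of values $(\ell_r(z))_{r,z}$ ranges over a finite-dimensional vector space, and $\Phi$ is a continuous function of this vector that tends to infinity with its norm.

Consider the linear form defined by the residual,

$$
R(q)=\sum_{z\in\mathcal F}\big(\sigma(z)-h(z)\big)\,q(z),\qquad q\in V .
$$

It vanishes on $W$, and $\Phi(\sigma+\varepsilon q)=\Phi(\sigma)+2\varepsilon R(q)+O(\varepsilon^2)$. For $0<\varepsilon<1$, the polynomial $\sigma+\varepsilon q$ stays in $\Sigma$ when $q\in\Sigma$ and when $q=-\sigma$. Minimality therefore gives $R\geq0$ on $\Sigma$ and $R(\sigma)=0$.

Since $R(1)\geq0$ and $0\in\mathcal F$, the form

$$
q\ \longmapsto\ \frac{R(q)+\varepsilon\,q(0)}{R(1)+\varepsilon}
$$

is feasible for every $\varepsilon>0$. By (c), $R(h)+\varepsilon h(0)\geq0$. Letting $\varepsilon\to0$, we get $R(h)\geq0$, and so

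$$
\Phi(\sigma)=R(\sigma)-R(h)\leq0 .
$$

Thus $\sigma-h$ vanishes on $\mathcal F$. By Lemma 1 it lies in $W$, which means that $\sigma=g_\theta-t$ for some $\theta$. This is (a).

**End of the proof.** The suprema of the numbers $t$ satisfying (a), (b) and (c) are $v(D)$, $v(CP)$ and $v(SDP)$ respectively. They therefore have a common value $v$.

This value is finite. Evaluation at $0$ is a feasible form, so $v\le0$. Moreover, (b) holds for some $t$: take all $\alpha_i$ large and $\beta=\delta=\lambda=0$, and use the compactness of $\overline{\mathcal F}$.

Statement (c) holds for $t=v$, hence so does (a), and $(D)$ has an optimal solution. For any optimal solution $(\theta^*,v)$, the first implication gives $Q_{\theta^*}\succeq0$ and $g_{\theta^*}\geq v=v(CP)$ on $\overline{\mathcal F}$. So $\theta^*$ is optimal for $(CP)$. $\square$

## 4 A short discussion of the proof

The following table shows what replaces each step of the proof in [4].

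| Step | Proof in [4] | Present proof |
|---|---|---|
| Inner minimization of $(CP)$ | Slater point, Lagrangian duality, programs $(Q1)$–$(Q4)$ | evaluation at $\bar x$ |
| Linearization inequalities | multipliers, then removal by three minors and a test vector | line (10) |
| Absence of a gap | Lemaréchal–Oustry, a second Slater point, semi-definite duality | one least-squares fit |
| Existence of a dual optimum | not addressed | the same fit |

The only general results we use are the diagonalization of symmetric matrices and the existence of a minimum of a continuous function on a compact set.

**Existence of a dual optimum.** The second Slater condition in [4] is checked on the dual side. It excludes a duality gap, but it does not by itself give a dual optimum. For constrained 0-1 programs such an optimum may fail to exist [12, Section 6.3]; see also [7]. Nor is $(SDP)$ always strictly feasible. If $\mathcal E_i=\mathcal E_j$ with $i\neq j$, as for the products $(x_1x_2)x_3$ and $x_1(x_2x_3)$, then $(x_i-x_j)^2\in W$ and every feasible matrix in (9) is singular. Our proof covers this case without change.

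**Other optimal solutions of $(CP)$.** As in [4, Corollary 1], the theorem produces optimal solutions of $(CP)$ from dual optima. Problem $(CP)$ may also have other optimal solutions.

**Example 1.** Let $n=N=1$ and $g=x_1$, so that $g_\theta=\alpha x_1^2+(1-\alpha)x_1$ and $v=0$. Every $\alpha\in[0,1]$ is optimal for $(CP)$, whereas $g_\theta\in\Sigma$ only for $\alpha=1$. $\square$

## 5 Conclusion

We have given an elementary proof of the main theorem on `PQCR`, valid for every quadratization and including the existence of optimal dual variables. It rests on the completeness of the null functions, which is used twice. It identifies each slack with its square, and it turns an exact least-squares fit on $\mathcal F$ into a dual solution. It also shows that, for a fixed quadratization, no further quadratic equality valid on $\mathcal F$ can improve the bound.
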